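# Tied Actions Make the Parameter-Free Learning Automaton Exponentially Slow in Its Monte Carlo Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter-free learning automaton (PFLA) of Ge, Li, Li and Ren stops when an estimate made from $N$ posterior samples says that some action is optimal with probability above $\eta$. Its accuracy can tend to one only if $N\to\infty$, and a larger $N$ appears to cost nothing but computation. We ask what it costs in interactions with the environment.

For every $\eta\ge0.85$ we prove a dichotomy. If the reward probabilities are distinct, the mean number of interactions is bounded in $N$. If any two are equal, even the two smallest, it is $e^{\Theta(N)}$. For three actions with a tied pair we find the exact growth rate, provided the tied value is not too close to one. For any number of actions tied only in pairs, the rate tends to one universal constant as $\eta\to1$. Consequently, one tie among suboptimal actions makes an error probability $\varepsilon$ cost $\exp(\varepsilon^{-\Omega(1)})$ interactions on average, however $\eta\ge0.85$ and $N$ are chosen.

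## I. Introduction

A learning automaton (LA) looks for the action with the largest reward probability by interacting with a random environment. It is judged by its *accuracy* and by its *convergence rate*, the mean number of interactions it uses. Most schemes balance the two through parameters tuned to the environment.

Ge, Li, Li and Ren [1] proposed PFLA to avoid this tuning. It has a threshold $\eta$ and a number $N$ of Monte Carlo replications, and the values $\eta=0.99$, $N=1000$ are used in every environment. The $\epsilon$-optimality theorem of [1] sends $\eta\to1$ and $N\to\infty$. In that analysis the Monte Carlo error is a nuisance which a large $N$ removes.

Is a large $N$ harmless? We show that it is not, because the Monte Carlo error is what keeps the mean convergence time finite when two actions are tied. Write $\tau_N$ for the number of interactions, where $N=\infty$ means that posterior probabilities are computed exactly. Our contributions are as follows.

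1. We prove that $\mathbb E\tau_N$ is bounded in $N$ if the reward probabilities are distinct, and is $e^{\Theta(N)}$ otherwise (Theorem 1). The second case includes one of the benchmarks of [1].
2. When actions are tied only in pairs, we bound the growth rate by two explicit integrals with a common limit as $\eta\to1$. We determine it exactly for two actions and, under a mild condition, for three (Theorem 1).
3. For $N=\infty$, any tie makes the mean infinite. We find the exact tail exponent for pairs and the exact order of the blow-up near a tie (Theorem 2).
4. We show that retuning $\eta\ge0.85$ and $N$ cannot repair the trade-off between accuracy and convergence rate (Theorem 3).

Section II reviews related works. Section III describes the automaton and defines the exponents. Section IV contains the analysis, Section V applies it to the benchmarks, and Section VI concludes.

## II. Related Works

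A P-model environment has actions $1,\dots,r$, with $r\ge2$, and reward probabilities $c_i\in(0,1)$. Each action has its own sequence of independent Bernoulli responses, read in order. A *tie* is a pair $a\ne b$ with $c_a=c_b$. The environment has *only simple ties* if no value occurs three times. Throughout, $0.85\le\eta<1$ and $\delta=1-\eta$.

| Symbol | Explanation |
|---|---|
| $S_i$ | the *count* of action $i$: how often it has been selected |
| $Z_i(m)$ | number of rewards among its first $m$ responses |
| $e_i,\ F_i$ | its posterior variable and distribution function |
| $P_i,\ \widehat P_i$ | posterior probability that $i$ is optimal, and its estimate |
| $\Pr,\ \mathrm E$ | probability and expectation under the current posterior |
| $\mathbb P,\ \mathbb E$ | probability and expectation for the run of the automaton |
| $\Phi,\ \mathrm{kl}$ | standard normal distribution function; Bernoulli relative entropy |

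### A. What is known about tied actions?

PFLA chooses its two candidates as in Russo's top-two probability sampling [2]. The analysis of top-two rules by Jourdan et al. [3] assumes distinct means. They observed that their greediest rule behaves badly under ties, because an unlucky best action can be neglected while two equal actions are compared. We use this mechanism.

Balagopalan et al. [4] proved that two standard identification algorithms can fail to stop. Nguyen and Dam [5] obtained high-probability bounds under ties for a penalized top-two rule. The stopping rules in [3]–[5] involve no simulation, so the question of $N$ does not arise there.

The comparison of two equal actions leads to a random walk between square-root boundaries. The tail exponent of its exit time, and the critical boundary for a finite mean, are classical [6], [7].

### B. What is known about Monte Carlo error in a stopping rule?

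Guo and Li [8] designed a parameter-free LA that avoids Monte Carlo simulation. Methods for approximating posterior probabilities in adaptive trials are compared in [9]. Corlay and Enttsel [10] calibrate stopping rules based on posterior votes and compute their cost along a given sensing path.

As far as we know, no earlier work shows that the number of *observations* can grow exponentially with the number of posterior samples, or computes such a rate.

## III. The Automaton and Its Exponents

### A. Self-Judgment and Exploration

The variables $e_i\sim Beta(\alpha_i,\beta_i)$ are independent, with $\alpha_i=2+Z_i(S_i)$ and $\beta_i=1+S_i-Z_i(S_i)$. Let $P_i=\Pr(e_i=\max_k e_k)$. A *round* of PFLA has three steps.

1. Draw $N$ fresh copies of $(e_1,\dots,e_r)$. Each copy *votes* for its largest coordinate, and $\widehat P_i$ is the share of votes for $i$. If $N=\infty$, put $\widehat P_i=P_i$.
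2. If some $\widehat P_i>\eta$, stop and announce $i$.
3. Otherwise, the two actions with the largest $\widehat P_i$ are the *candidates*. Select the candidate with the smaller count and read its next response.

Equalities in step 3 are resolved uniformly at random. We let $\tau_N$ be the number of rounds that do not stop. The loop in [1] makes one further interaction, which is immaterial here. Every candidate $i$ satisfies

$$\widehat P_i\ \ge\ \frac{1-\max_k\widehat P_k}{r-1}\ \ge\ \frac{\delta}{r-1}.\tag{1}$$

### B. The Survival Exponent

Let $Y$ be the Ornstein–Uhlenbeck process with generator $\mathcal Lf(w)=\frac12(f''(w)-wf'(w))$. For $p=\Phi(z)\in(\frac12,1)$, let $\lambda(p)$ be the smallest Dirichlet eigenvalue of $-\mathcal L$ on $(-z,z)$. Put $\lambda(p)=\infty$ for $p\le\frac12$.

We use the following standard consequences of the eigenfunction expansion (see [6]). The function $\lambda$ is continuous and strictly decreasing on $(\frac12,1)$. For $0<z_0<z$ there is a constant $C$ such that, for all $v\ge1$,

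$$\begin{aligned}\sup_w\ \mathbb P_w\Big(\max_{[0,v]}|Y|\le z\Big)&\le Ce^{-\lambda(p)v},\\ \inf_{|w|\le z_0}\mathbb P_w\Big(\max_{[0,v]}|Y|<z,\ |Y_v|<z_0\Big)&\ge C^{-1}e^{-\lambda(p)v}.\end{aligned}\tag{2}$$

The eigenfunction $1-w^2$ shows that $\lambda(\Phi(1))=1$. Note that $\Phi(1)=0.8413\ldots<\eta$.

### C. The Effective Threshold

Over $e^{Ns}$ rounds, Monte Carlo errors of probability $e^{-Ns}$ begin to occur. Such an error can stop the automaton or promote a third action to candidate. The following quantities describe when neither happens.

For $s\ge0$, define $x(s)\in(0,\eta]$ by $\mathrm{kl}(\eta,x(s))=s$. Since $\mathrm{kl}(\eta,x)<\log(1/x)$ for $x\le\eta$, we have $x(s)<e^{-s}$. Hence, for $r\ge3$, there are unique $y(s)\ge u(s)>0$ with

$$y+(r-2)u=1-x,\qquad \sqrt y-\sqrt u=\sqrt{1-e^{-s}}.\tag{3}$$

For $r=2$, put $y=1-x$ and $u=0$.

By Chernoff's bound and Cramér's theorem, each of the following events has probability between $e^{-Ns-o(N)}$ and $e^{-Ns}$:

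- $\widehat P_i>\eta$, when $P_i=x(s)$;
- $\widehat P_k>\widehat P_i$, or $\widehat P_k\ge\widehat P_i$, when $r\ge3$ and $(P_k,P_i)=(u(s),y(s))$.

Indeed, the rate of the second event is $-\log(1-(\sqrt y-\sqrt u)^2)=s$. The first probability increases with $P_i$. The second increases with $P_k$ and decreases with $P_i$. We refer to these facts as the *vote estimates*.

Define

$$\rho_r(s)=\frac{x(s)}{x(s)+y(s)},\qquad \gamma_r(\eta)=\int_0^\infty\big(1-\lambda(\rho_r(s))\big)_+\,ds,\qquad \gamma_*=\int_{\Phi(1)}^1\frac{1-\lambda(p)}{p}\,dp .$$

As $s$ grows, $x$ decreases and $y$ increases. So $\rho_r$ is continuous and decreasing, starting from

$$\rho_r(0)=\frac{(r-1)\eta}{(r-2)\eta+1}.$$

Since $1-e^{-s}\le y\le1-x$, we have $x=\rho_2\le\rho_r\le e^{-s}$. Also $x(s)\to e^{-s}$ as $\eta\to1$. By dominated convergence,

$$0<\gamma_2(\eta)\le\gamma_r(\eta)\le\gamma_*,\qquad \lim_{\eta\to1}\gamma_2(\eta)=\gamma_*.\tag{4}$$

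For $r=3$ the function $u$ is nonincreasing, as shown in the Appendix. In particular, $u\le\delta/2$ in that case.

## IV. Performance Analysis

### A. Preliminaries

We use four facts about $e\sim Beta(\alpha,\beta)$ with positive integer parameters.

**(B1)** $\Pr(|e-\mathrm Ee|>h)\le2e^{-2(\alpha+\beta+1)h^2}$; see [11].

**(B2)** With $n=\alpha+\beta-1$, we have $\Pr(e>c)=\Pr(Bin(n,c)\le\alpha-1)$. The density of $e$ is at most $n$.

**(B3)** A penalty makes $e$ stochastically smaller and changes any probability by at most $\beta^{-1/2}$. If $e'$ is independent of $e$ and has one more observation, then $0.21<\Pr(e'>e)<0.79$.

To verify (B3), note that an observation reweights the density by $\phi=e$ or $\phi=1-e$. So $\mathrm Eh(e')-\mathrm Eh(e)=\mathrm{Cov}(\phi,h(e))/\mathrm E\phi$. The coefficient of variation of $\phi$ is at most $\alpha^{-1/2}$ or $\beta^{-1/2}$, respectively. Apply the Cauchy–Schwarz inequality. For the last claim, take $h$ to be the distribution function of $e$, so that $h(e)$ has variance $1/12$.

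**(B4)** If $\alpha_i\ge\alpha_k$ and $\beta_i\le\beta_k$, not both with equality, then $P_i>P_k$. Indeed, $F_i'/F_k'$ is strictly increasing, so $F_i'F_k>F_k'F_i$ on $(0,1)$.

For a tie $c_a=c_b=c$, call the remaining actions *bystanders*, and put

$$\xi_m=\frac{Z_a(m)-Z_b(m)}{\sqrt{2mc(1-c)}},\qquad p=\Pr(e_a>e_b).$$

Call $m$ *typical* if $|Z_i(m)-cm|\le4m^{2/3}$ for $i=a,b$. Suppose that $m=\min(S_a,S_b)$ is typical and $|S_a-S_b|\le1$. Then (B1) and the normal limit of the beta distribution give, uniformly as $m\to\infty$,

$$\mathrm E|e_a-c|+\mathrm E|e_b-c|=O(m^{-1/3}),\qquad p=\Phi(\xi_m)+o(1).\tag{5}$$

For bystanders $k$, put

$$q_k=\Pr(e_k>c),\qquad W=\prod_k(1-q_k),\qquad P_k^0=\Pr(e_k>c,\ e_k\text{ is the largest bystander}).$$

Then $\sum_kP_k^0=1-W$ and $q_kW\le P_k^0\le q_k$. Replacing $e_a,e_b$ by $c$ in their comparisons with the bystanders gives

$$|P_a-Wp|,\ \ |P_b-W(1-p)|,\ \ |P_k-P_k^0|\ \le\ D:=\sum_k\sum_{i\in\{a,b\}}\mathrm E|F_k(e_i)-F_k(c)|.\tag{6}$$

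**Lemma 1.** *Let $\pi:[0,1]\to(\frac12,1)$ be continuous, let $0<\varepsilon<1$, and put $\pi_m=\pi(\log m/\log T)$.*

*(a) Fix a sufficiently large $L$ and condition on $Z_a(L)=Z_b(L)=\lfloor cL\rfloor$. For large $T$, with probability at least $T^{-\int_0^1\lambda(\pi)-\varepsilon}$, every $m\in[L,T]$ is typical and satisfies $\Phi(|\xi_m|)\le\pi_m$.*

*(b) For large $T$,*

$$\mathbb P\Big(\sum_{T^\varepsilon\le m<T}\frac{\mathbf 1\{\Phi(|\xi_m|)>\pi_m\}}{m}\le\frac1{\log T}\Big)\le T^{-\int_\varepsilon^1\lambda(\pi)+\varepsilon}.$$

*Proof.* Replace $\pi$ by a step function, smaller in (a) and larger in (b), changing the integral by less than $\varepsilon/3$. Let $z$ range over the finitely many values of $\Phi^{-1}(\pi)$. Take $z_0>0$ below all of them, and a common constant $C$ in (2). Fix an integer $Q\ge2$ with $2C<Q^{\varepsilon/3}$.

Consider a block $[n,Qn]$ with boundary $z$, and write $\lambda=\lambda(\Phi(z))$. If $n\to\infty$ and $\xi_n\to w$, Donsker's theorem shows that the conditional law of $(\xi_{\lfloor ne^v\rfloor})_{0\le v\le\log Q}$ converges to that of $Y$ started at $w$.

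(a) Require that $|\xi_{Qn}|<z_0$ and that, throughout the block,

$$|\xi_m|<z,\qquad |Z_i(m)-Z_i(n)-c(m-n)|\le n^{2/3}\quad(i=a,b).$$

The last requirement fails with probability $O(n^{-1/3})$, by Kolmogorov's inequality. The others define an open set of paths. By (2) and compactness, the conditional probability is at least $Q^{-\lambda}/(2C)$ for large $n$, uniformly over $|\xi_n|\le z_0$.

Multiply over the blocks $[LQ^l,LQ^{l+1}]$. On the boundedly many blocks that contain a jump of $\pi$, use the smaller boundary. Typicality follows by summing the geometric series of increments.

(b) For $n\ge T^\varepsilon$ and large $T$, we claim that the block contributes at most $1/\log T$ to the sum with conditional probability at most $2CQ^{-\lambda}$, whatever $\xi_n$ is. It suffices to check this along sequences with $\xi_n\to w\in[-\infty,\infty]$.

If $w$ is infinite, the probability tends to zero by Kolmogorov's inequality. Suppose $w$ is finite. The time spent outside $[-z,z]$ is a lower semicontinuous function of the path. So the limit superior of the probability is at most the probability that $Y$ spends no time there, which is at most $CQ^{-\lambda}$ by (2).

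Now multiply over consecutive blocks inside $[T^\varepsilon,T)$, omitting those that contain a jump. ∎

**Lemma 2.** *Let $g$ be the smallest nonzero difference of reward probabilities, or $1$ if there is none. For integers $n_0,t\ge1$ there is an event $A$, with $\mathbb P(A^c)\le Cte^{-n_0g^2/128}$, on which the following hold in rounds $1,\dots,t$. The constant $C$ depends only on $r$ and $\eta$.*

*(i) If $S_i\ge n_0$, then $\Pr(|e_i-c_i|>g/4)\le2e^{-n_0g^2/32}$.*

*(ii) If $S_i,S_k\ge n_0$ and $c_i<c_k$, then $\widehat P_i<\delta/(r-1)$, so $i$ is not a candidate.*

*Proof.* We may assume $n_0\ge32/g$, since otherwise the bound is trivial for $C\ge2$. After $n\ge n_0$ responses, the posterior mean is within $2/n\le g/16$ of the empirical mean. By Hoeffding's inequality, all posterior means with $n_0\le n\le t$ are within $g/8$ of the truth, except with probability $2rte^{-n_0g^2/128}$. Then (B1) gives (i).

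In the situation of (ii), part (i) gives $P_i\le4e^{-n_0g^2/32}$. Since $\widehat P_i$ has conditional mean $P_i$, Markov's inequality and a union bound complete the proof. ∎

**Remark 1.** On $A$, an action with count at least $n_0$ can be selected only if the other candidate has the same reward probability. If there are no ties, taking $n_0=\lfloor(t-1)/r\rfloor$ therefore gives, for every $N\le\infty$,

$$\mathbb P(\tau_N\ge t)\le Ct\exp\big(-\lfloor(t-1)/r\rfloor\, g^2/128\big).\tag{7}$$

### B. An Upper Bound on the Probability of a Long Run

**Lemma 3.** *Suppose there are only simple ties. Then $\mathbb P(\tau_\infty\ge t)\le t^{-\lambda(\rho_r(0))+o(1)}$. For each fixed $\sigma>0$,*

$$\mathbb P(\tau_N\ge e^{N\sigma})\le\exp\Big(-N\int_0^\sigma\min\{1,\lambda(\rho_r(s))\}\,ds+o(N)\Big).$$

*Proof.* For finite $N$ put $t=\lceil e^{N\sigma}\rceil$. Fix a small $\varepsilon>0$, and let $n_0=\lceil\log^2t\rceil$ and $T=\lfloor t/r\rfloor$. Call an event *negligible* if its probability decays faster than every power of $t$.

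The event $A^c$ of Lemma 2 is negligible. By Hoeffding's inequality, so is the event that some $m\in[T^\varepsilon,T]$ is atypical for some tie. Discard both, and suppose $\tau_N\ge t$.

*Step 1: one tied pair is compared almost without interruption.* Some action $a$ reaches count $T$ within $t$ rounds. By Remark 1 it belongs to a tie $\{a,b\}$. Call a round *regular* if it does not stop and its candidates are $a,b$.

Once $a$ or $b$ has count at least $n_0$, it is selected only in regular rounds. So for $n_0\le m<T$, the round in which $\max(S_a,S_b)$ rises to $m+1$ begins with $S_a=S_b=m$. Let $R_m$ be the first round that begins with these counts.

If $R_m$ is irregular, it selects a bystander $k$. We claim that $S_k<n_0$. Otherwise Lemma 2(ii) excludes $c_k<c$. It also excludes $c_k>c$, because then $a$ could not be selected again by round $t$. Hence at most $rn_0$ of the rounds $R_m$ are irregular.

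*Step 2: a large $|\xi_m|$ provokes an interruption.* Let $T^\varepsilon\le m<T$. In round $R_m$ we have $D=o(1)$. For bystanders with $S_k<n_0$, this follows from (B2) and (5). For the others it follows from (5) and Lemma 2(i), which makes $F_k$ almost constant on $[c-g/2,c+g/2]$.

Put $s_m=0$ if $N=\infty$. Otherwise let $s_m$ be the largest multiple of $\varepsilon$ not exceeding $(1-\varepsilon)(\log m)/N$. Only finitely many values of $s_m$ occur. Call $m$ *wide* if $\Phi(|\xi_m|)>\rho_r(s_m)+\varepsilon$.

Suppose $m$ is wide, say with $\xi_m>0$. If $P_a\le x(s_m)$ and $P_b\ge y(s_m)$, then (6) gives $p\le\rho_r(s_m)+o(1)$, contradicting (5). So for large $t$ one of two alternatives holds:

- $P_a>x(s_m)$;
- $P_b<y(s_m)$ and, by (3), some bystander has $P_k>u(s_m)$.

The round is irregular if $\widehat P_a>\eta$ or $\widehat P_k>\widehat P_b$. For $N=\infty$ this is certain. For finite $N$, the vote estimates give it conditional probability at least $e^{-Ns_m-o(N)}$. In both cases the probability is at least $T^{\varepsilon^2/2}/m$.

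*Step 3: few $m$ are wide.* Fix a tie, and consider those rounds $R_m$, $T^\varepsilon\le m<T$, that occur by round $t$. Let $J$ count the irregular ones. Let $H$ be the sum, over all these rounds, of the conditional probabilities of being irregular.

An indicator $I$ with conditional mean $h$ satisfies $\mathbb E[e^{-I}\mid\text{past}]\le e^{-h/2}$. Hence $\mathbb Ee^{H/2-J}\le1$, and the event

$$\{J\le rn_0,\ \ H\ge T^{\varepsilon^2/2}/\log T\}$$

is negligible. By Steps 1 and 2, apart from negligible events, $\tau_N\ge t$ forces $\sum_{m\text{ wide}}1/m\le1/\log T$ for some tie.

Apply Lemma 1(b). For $N=\infty$, take $\pi\equiv\rho_r(0)+\varepsilon$. For finite $N$, take

$$\pi(v)=\varepsilon+\max\big\{\Phi(1),\ \rho_r\big((\sigma v-\varepsilon(\sigma+2))_+\big)\big\},$$

which satisfies $\pi_m\ge\rho_r(s_m)+\varepsilon$ for large $N$. Finally let $\varepsilon\to0$. ∎

### C. A Lower Bound on the Probability of a Long Run

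To match Lemma 3, the bystanders must keep enough posterior mass to prevent stopping, but not enough to become candidates. We arrange this under the condition

$$c^2<2-1/\eta.\tag{8}$$

For $\eta=0.99$ it holds whenever $c\le0.994$.

**Lemma 4.** *Suppose $c_a=c_b=c$, with the other reward probabilities arbitrary. For $\rho=\rho_2$ and every $\sigma>0$ with $\rho(\sigma)\ge\Phi(1)$,*

$$\mathbb P(\tau_\infty\ge t)\ge t^{-\lambda(\rho(0))-o(1)},\qquad \mathbb P(\tau_N\ge e^{N\sigma})\ge\exp\Big(-N\int_0^\sigma\lambda(\rho(s))\,ds-o(N)\Big).$$

*Under (8), the first bound also holds with $\rho=\rho_r$. If moreover $r=3$, so does the second.*

*Proof.* We treat three cases together.

- Case 0: $\rho=\rho_2=x$, with any $r$ and $N$.
- Case 1: (8) holds, $N=\infty$, $r\ge3$ and $\rho=\rho_r$.
- Case 2: (8) holds, $N<\infty$, $r=3$ and $\rho=\rho_3$.

Fix a small $\kappa>0$, and then $\varepsilon>0$ sufficiently small in terms of $\kappa,r,\eta,c$. For finite $N$ put $t=\lceil e^{N\sigma}\rceil$ and $s_j=\kappa+(\log j)/N$. For $N=\infty$ put $\sigma=s_j=0$. Write $x_j,y_j,u_j,\rho_j$ for the values at $s_j$.

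For $j\le t$ and large $N$ we have $x_j>0.77$. In Case 2 this follows from $x=(1-u)\rho$ and $u\le0.075$.

Fix $\theta>0$ with $\theta<\min\{\varepsilon,\delta/(r-1)\}$ and $2\theta^{\delta/(r-1)}\le e^{-\sigma-1}$. The integers $M<M'<L$ chosen below do not depend on $N$ or $t$.

*Step 1: the responses.* We prescribe that every action begins with $\lceil1/c\rceil-2$ penalties. At that point $\alpha_i-1=1=\lfloor c(S_i+2)\rfloor$.

Each bystander then receives the responses that maintain $\alpha_k-1=\lfloor c(S_k+2)\rfloor$, up to count $M$. During this period (B2) gives $q_k=\Pr(Bin(n,c)\le nc)$, where $n=S_k+2\ge1/c$.

A nondegenerate binomial variable with mean at least $1$ strictly exceeds its mean with probability at least $1/4$ [12]. Apply this to $Bin(n,c)$, and also to $Bin(n,1-c)$ if $n(1-c)\ge1$. If $n(1-c)<1$, then $q_k=1-c^n\ge1-c^2$. Thus, up to count $M$,

$$q_0:=\min\{\tfrac15,\,1-c^2\}\ \le\ q_k\ \le\ \tfrac34.\tag{9}$$

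Under (8) we have $q_0>\delta/\eta$.

After count $M$, each bystander receives only penalties up to count $M'$. By (B3), choose $M$ so that each of these changes any probability by at most $\varepsilon$. Choose $M'$ so that $q_k\le\theta/2$ at count $M'$.

After their initial penalties, $a$ and $b$ each receive $\lfloor cL\rfloor$ rewards, and then penalties up to count $L$. Here $L$ is large; in particular $\lfloor cL\rfloor>rM'+2$. Beyond count $L$, we require that every $m\in[L,t]$ is typical and satisfies

$$\Phi(|\xi_m|)\le\rho_{3m}-2\kappa.\tag{10}$$

Apply Lemma 1(a) with $T=t$ and $\pi(v)=\rho(\sigma v+2\kappa)-2\kappa$. All these prescriptions hold together with probability at least a constant times $t^{-\int_0^1\lambda(\pi)-\varepsilon}$. Condition on such responses.

*Step 2: the votes.* We require the following in rounds $j\le t$.

- (V1) If $j\le rL$, then $|\widehat P_i-P_i|\le\varepsilon$, and $P_i>P_k$ implies $\widehat P_i>\widehat P_k$.
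- (V2) If $P_i\le x_j$, then $\widehat P_i\le\eta$.
- (V3) If $P_i\le\theta$, then $\widehat P_i<\delta/(r-1)$.
- (V4) In Case 2, if $P_k\le u_j$ and $P_i\ge y_j$, then $\widehat P_k<\widehat P_i$.

These are automatic for $N=\infty$. For finite $N$, (V1) concerns finitely many states and fails with probability $o(1)$. The others fail in round $j$ with probability $O(e^{-Ns_j})=O(e^{-\kappa N}/j)$. This follows from the vote estimates and, for (V3), from the bound $2^N\theta^{N\delta/(r-1)}$. The sum over $j\le t$ is $o(1)$.

*Step 3: the beginning of the run.* By (B4) and (V1), an action of least count is selected until all actions have received their initial penalties. All posteriors are then equal.

The next action selected is uniformly distributed. If it is $a$, it is rewarded and becomes a candidate, and the following round selects one of the others uniformly. So with probability $1/(r(r-1))-o(1)$, conditions (V1)–(V4) hold and these two selections are $a$ and then $b$. We show that this forces $\tau_N\ge t$.

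By (B4) and (V1), $a$ and $b$ remain the candidates until both have received their $\lfloor cL\rfloor$ rewards. So far every $P_i\le0.79$, by (B3) and (B4), and the automaton has not stopped.

Call the subsequent rounds, until $S_a=S_b=L$, the *descent*. Call the rounds after that the *duel*. In both we maintain, by induction,

$$S_k\le M'\ \text{ for all bystanders},\qquad |S_a-S_b|\le1.$$

Given these, and for $L$ large,

$$P_k\le q_k+\theta/2.\tag{11}$$

In the descent this follows from $P_k\le q_k+(M'+2)\,\mathrm E(c-e_a)_+$, since $e_a$ has mean at least $c-O(1/L)$ and variance $O(1/L)$. In the duel, (B2) and (5) give $D\le\theta/2$.

By (11), (V3) and (1), a bystander with count $M'$ is not a candidate. Since $S_a,S_b>M'$, one of $a,b$ is selected only when both are candidates. This continues the induction.

During the descent, (B3), (9) and (11) give $\max_iP_i\le0.79$, so there is no stop.

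In round $j$ of the duel, $j\le3\min(S_a,S_b)$. Hence (5), (6) and (10) give

$$W(1-\rho_j+\kappa)-\varepsilon\ \le\ P_a,\,P_b\ \le\ W(\rho_j-\kappa)+\varepsilon.\tag{12}$$

Bystanders have $P_k\le\frac34+\varepsilon<x_j$. By (V2), it remains to show that $P_a,P_b\le x_j$.

*Step 4: the duel does not stop.* In **Case 0** this is immediate from (12).

In **Case 1**, $x_j=\eta$ and $u_j=u=\delta/(r-1)$. Call a round *early* if it is in the descent, or if it is in the duel and some bystander has count below $M$. In an early round, (9) and the bounds above give $\max_iP_i\le1-q_0+\varepsilon<\eta$.

By (1) and (11), a bystander selected in an early round has $q_k\ge q_0/(r-1)-2\varepsilon$. So at the end of the early rounds, all bystanders satisfy $q_k\ge q_0/(r-1)-3\varepsilon\ge u/\eta$.

From then on, bystanders receive only penalties, and each of them satisfies

$$q_k\ge u/\eta\qquad\text{or}\qquad P_k^0\ge u-2\varepsilon.\tag{13}$$

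Indeed, a selected bystander has $P_k\ge u$ by (1), so it satisfies the second alternative after its penalty. For every other bystander $l$, that penalty leaves $q_l$ unchanged and does not decrease $P_l^0$.

It follows that $W\le1-(r-2)(u-2\varepsilon)$. Otherwise $W>\eta$, and (13) together with $P_k^0\ge q_kW$ would give $1-W\ge(r-2)(u-2\varepsilon)$, a contradiction. Since $(1-(r-2)u)\rho_j=\eta$, inequality (12) yields

$$P_a,P_b\le\eta-\eta\kappa+(2r+1)\varepsilon\le\eta.$$

In **Case 2** there is one bystander, and $W=1-q_k$. We first show that it is selected in round $j$ only if $q_k\ge u_j-\varepsilon$.

In the descent, (1), (V1) and (11) show that selection requires $q_k\ge0.105-3\varepsilon>u_j$. In the duel, suppose $q_k<u_j-\varepsilon$. Then $P_k\le u_j$. Also $P_a,P_b\ge y_j$, by (12) and $(1-u_j)(1-\rho_j)=y_j$. So (V4) shows that $k$ is not a candidate.

Up to count $M$ we have $q_k\ge q_0>u_j$. Each later penalty lowers $q_k$ by at most $\varepsilon$, and $u_j$ is nonincreasing. Hence $q_k\ge u_j-2\varepsilon$ in every round. Since $(1-u_j)\rho_j=x_j$, inequality (12) yields

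$$P_a,P_b\le x_j-0.9\kappa+3\varepsilon\le x_j.$$

In all cases, $\mathbb P(\tau_N\ge t)$ is at least a constant times $t^{-\int_0^1\lambda(\pi)-\varepsilon}$. Let $\varepsilon\to0$ and then $\kappa\to0$. ∎

### D. The Convergence Rate

We can now prove the main result. Let $\underline\gamma$ and $\overline\gamma$ be the lower and upper limits of $N^{-1}\log\mathbb E\tau_N$ as $N\to\infty$.

**Theorem 1.**

*(a) If the reward probabilities are distinct, then $\sup_{N\le\infty}\mathbb E\tau_N<\infty$.*

*(b) If there is a tie, then $0<\gamma_2(\eta)\le\underline\gamma\le\overline\gamma\le\log r$.*

*(c) If there is a tie and all ties are simple, then $\overline\gamma\le\gamma_r(\eta)$. In particular,*

$$\lim_{\eta\to1}\underline\gamma=\lim_{\eta\to1}\overline\gamma=\gamma_*,$$

*whatever the number of actions and their reward probabilities.*

*(d) In the situation of (c), suppose that $r=2$, or that $r=3$ and the tied value satisfies (8). Then*

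$$\mathbb E\tau_N=e^{(\gamma_r(\eta)+o(1))N}.$$

*Proof.* Part (a) follows by summing (7).

In Lemma 4, choose $\sigma$ with $\rho(\sigma)=\Phi(1)$, and use $\mathbb E\tau_N\ge e^{N\sigma}\,\mathbb P(\tau_N\ge e^{N\sigma})$. This gives the lower bounds in (b) and (d).

In every round the vote is unanimous with probability at least $r^{-N}$. Hence $\mathbb P(\tau_N\ge t)\le(1-r^{-N})^t$, which gives the upper bound in (b). It also shows that the terms with $t>(2r)^N$ contribute $o(1)$ to $\mathbb E\tau_N=\sum_{t\ge1}\mathbb P(\tau_N\ge t)$.

Fix $h>0$, and split the remaining terms into finitely many ranges $e^{N\sigma}\le t<e^{N(\sigma+h)}$, with $\sigma=0,h,2h,\dots$. By Lemma 3, each range contributes at most

$$\exp\Big(Nh+N\int_0^\sigma\big(1-\lambda(\rho_r(s))\big)_+\,ds+o(N)\Big).$$

Letting $h\to0$ gives $\overline\gamma\le\gamma_r(\eta)$. The limit in (c) follows from (4). ∎

**Theorem 2.** *Let $\lambda_r=\lambda(\rho_r(0))$, so that $\lambda_r<1$.*

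*(a) If there is a tie, then $\mathbb E\tau_\infty=\infty$.*

*(b) If all ties are simple and some tied value satisfies (8), then $\mathbb P(\tau_\infty\ge t)=t^{-\lambda_r+o(1)}$.*

*(c) Suppose $\{a,b\}$ is the only tie and satisfies (8). If $c_b$ is lowered by $g$, then $\mathbb E\tau_\infty=g^{-2(1-\lambda_r)+o(1)}$ as $g\to0$.*

*Proof.* Part (a) follows from Lemma 4, because $\lambda(\eta)<1$. Part (b) combines Lemmas 3 and 4.

For (c), the event $\{\tau_\infty\ge t\}$ involves only the first $t$ responses of $b$. Every fixed moment of their likelihood ratio, in either direction, is $(1+O(g^2))^t$. This is bounded for $t\le g^{-2}$. By Hölder's inequality, the probability of the event in each environment is then at most $C_\varepsilon$ times the $(1-\varepsilon)$-th power of its probability in the other.

By (b), the terms with $t\le g^{-2}$ therefore contribute $g^{-2(1-\lambda_r)+o(1)}$ to the mean. By monotonicity in $t$, the terms up to $g^{-2}\log^2(1/g)$ contribute at most the same order. The remaining terms contribute $o(1)$ by (7). ∎

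**Theorem 3.** *Fix an environment with a unique optimal action and a tie. There is $\nu>0$ such that the following holds for all small $\varepsilon$. Every choice of $\eta\in[0.85,1)$ and $N\le\infty$ with error probability at most $\varepsilon$ has*

$$\mathbb E\tau_N\ge\exp(\varepsilon^{-\nu}).$$

*Proof.* By Theorem 2(a) we may assume $N<\infty$. The tied actions $a,b$ are suboptimal. The first vote is unanimous for $a$ with probability $r^{-N}$, so a small $\varepsilon$ forces $N$ to be large. We show that for large $N$ the error probability is at least $N^{-C}$, uniformly in $\eta$.

Put $K=\lceil4\log N\rceil$, and call the actions other than $a$ *losers*. Condition on the first $K$ responses being rewards for $a$ and penalties for every loser. This event has probability $N^{-O(1)}$. Consider the at most $rK+1$ rounds that begin with all counts at most $K$.

A loser $k$ with count $n\ge r$ has

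$$P_k\le\Pr(e_k>e_a)\le\mathrm Ee_k^2=\frac6{(n+3)(n+4)}\le\frac1{2r}.$$

By Hoeffding's inequality, with probability $1-o(1)$ no such loser ever leads the vote. So when a loser with count $K-1$ is selected, the other candidate is $a$, and $S_a\ge K-1$.

Consequently, a loser with count $K$ has

$$P_k\le\Pr(e_k>\tfrac12)+\Pr(e_a<\tfrac12)\le(K+3)2^{-K}.$$

With probability $1-o(1)$ it receives no vote in these rounds, and so it is never a candidate. But a count can exceed $K$ only after a round in which both candidates have count $K$. Hence, with probability $1-o(1)$, the automaton stops having read only prescribed responses.

The optimal action and $b$ have the same prescribed responses. By symmetry, the conditional error probability is at least $\frac12-o(1)$. This proves the claim, and so $N\ge\varepsilon^{-1/C}$.

The selection rule does not involve $\eta$, so $\mathbb E\tau_N$ is nondecreasing in $\eta$. Theorem 1(b) at $\eta=0.85$ now gives $\mathbb E\tau_N\ge e^{\gamma_2(0.85)N/2}$. Any $\nu<1/C$ works. ∎

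**Remark 2.** By Hoeffding's inequality, uniform sampling reaches error probability $\varepsilon$ in the same environment with $O(\log(1/\varepsilon))$ interactions.

**Remark 3.** Forced exploration, as in [5], [13], removes the blow-up when the optimal action is unique. Lemma 2 does not use the selection rule, and on its event $A$ the automaton stops once all counts reach $n_0$. So if all counts are kept above a multiple of $\sqrt t$ for large $t$, then $\sup_N\mathbb E\tau_N<\infty$.

## V. Consequences for the Benchmark Environments

Eight of the nine benchmarks in [1] have distinct reward probabilities, and Theorem 1(a) applies to them. The exception is

$$E_8=\{0.70,0.50,0.30,0.20,0.40,0.50,0.40,0.30,0.50,0.20\}.$$

Its optimal action leads by $0.2$, yet Theorems 1(b), 2(a) and 3 all apply.

The rate can be bounded explicitly. For $z\ge1$, the function $f(w)=z^2-w^2$ satisfies $-\mathcal Lf\le z^{-2}f$. Integrating against the positive eigenfunction with Gaussian weight gives $\lambda(\Phi(z))\le z^{-2}$. Since $\mathrm{kl}(0.99,\Phi(1.5))>0.0395$ and $\mathrm{kl}(0.99,\Phi(1.25))>0.0770$,

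$$\gamma_2(0.99)\ \ge\ \tfrac59(0.0395)+\tfrac9{25}(0.0375)\ >\ 0.035 .$$

Thus, in $E_8$ with $\eta=0.99$, we have $\mathbb E\tau_N\ge e^{0.035N}$ for all sufficiently large $N$.

Rough numerical evaluation, not used in any proof, gives $\gamma_2(0.99)\approx0.06$, $\gamma_{10}(0.99)\approx0.07$ and $\gamma_*\approx0.09$. It also gives $\lambda_{10}\approx0.01$ at $\eta=0.99$. With ten actions and exact probabilities, a gap $g$ between two suboptimal actions therefore costs about $g^{-1.98}$ interactions.

Table III of [1] contains a suggestive anomaly. All seven competing schemes are faster in $E_8$ than in the benchmark $E_5$, whereas PFLA is slower (538 iterations against 510). We have run no simulations and do not claim to have established the cause of that difference. Our bounds are asymptotic and give no numerical value at $N=1000$.

## VI. Conclusion

The number of Monte Carlo replications affects how often PFLA interacts with its environment. Without ties the effect is bounded. With a tie, the mean is governed by how long repeated simulation errors take to bring the effective threshold down to $\Phi(1)$, and this time is exponential in $N$.

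For simple ties we found the exact growth rate with two actions, with three actions under (8), and with any number of actions as $\eta\to1$. The exact rate at fixed $\eta$ for $r\ge4$ remains open, as does the rate when three or more actions are tied.

## Appendix: Monotonicity of $u$ for Three Actions

Let $r=3$ and $s>0$. We use $w=1-x=y+u$, which increases with $s$, as the variable. Put

$$\mu=2\sqrt{uy}=e^{-s}-x,\qquad v=\frac{\delta x}{\eta w}\in(0,1),\qquad h=\sqrt{u/y}\in(0,1).$$

We have $e^{-s}=(x/\eta)^\eta(w/\delta)^\delta=(w/\delta)v^\eta=(x/\eta)v^{-\delta}$. Therefore

$$\frac{d\mu}{dw}=1-v^{-\delta}(1-v)\le v,\qquad \frac\mu w=v\,\frac{v^{-\delta}-\eta}{\delta}\ge v(1-\log v)\ge\frac{2v}{1+v^2}.$$

The last inequality is $-\log v\ge\tanh(-\log v)$.

On the other hand, $\mu/w=2h/(1+h^2)$, and this function of $h$ increases on $(0,1)$. So $h\ge v\ge d\mu/dw$. Differentiating $u(w-u)=\mu^2/4$ gives

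$$(y-u)\frac{du}{dw}=\sqrt{uy}\,\Big(\frac{d\mu}{dw}-h\Big)\le0.$$

Hence $u$ is nonincreasing. ∎
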